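# Approximation Bound Below Two for K-Means Clustering of Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that K-means clustering of binary vectors, with freely chosen centroids, can be approximated within $1.95+\epsilon$ in randomised polynomial time for every fixed $\epsilon>0$. The number of clusters and the dimension are part of the input. The best earlier bound known to us is $3+\frac2p$, obtained by $p$-swap search. Our algorithm is also a local search, but it moves among partially rounded solutions of a linear program.

## 1 Introduction

Transactions, documents and categorical records are commonly stored as binary vectors. K-means asks for $k$ centroids that minimise the total squared distance from the data points to their closest centroids. The problem is **APX**-hard even for binary data [3]. Under the Johnson Coverage Hypothesis no ratio below $1+1/e$ is possible [8].

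For real data, $p$-swap search has the bound $(3+\frac2p)^2$ [13], and recent algorithms reach $3+\ln 2+\epsilon$ [1] and $\frac{11}{3}+\epsilon$ [6]. Tatti [15] observed that squared distances obey the triangle inequality when the middle point is binary. He deduced the bound $3+\frac2p$ for binary data, which matched K-median, and gave an example with ratio close to 3. Since then the bound for metric K-median has dropped to $2+\epsilon$ [5, 7], below 2 [4, 6], and to the optimal $1+2/e+\epsilon$ [14].

These results do not carry over, because the middle point of a triangle may be a centroid. With data points $0,1$ and centroids $\frac12,1$, the path $0\to\frac12\to1\to1$ costs $\frac14+\frac14+0$, while the direct connection costs 1. Placing centroids at data points gives a metric but loses a factor of 2, and $2(1+2/e)>3$. In this paper we prove the bound $1.95+\epsilon$ for binary K-means. We do not close the gap to the lower bound.

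We borrow several ideas from K-median. Charging a point partly to a fractional solution and partly to its current centre is from [5]. Letting the coefficient of the fractional cost decrease with the remaining mass is from [14], see also [9]. The exponential control of the number of centres and the splitting of large moves follow [6]. Letting served points help to pay for new centres goes back to [11], our last rounding step to [12], and the use of stable instances follows [7]. The new ingredient is a rounding in which every cluster carries a moving centroid and a vector of debts. It never needs the triangle inequality at a centroid.

## 2 Inequality Lemmas

This section collects the geometry that we need. Throughout, $D$ is a multiset of $n$ binary vectors of length $N$, $d$ is Euclidean distance, and centroids lie in $[0,1]^N$.

**Lemma 1 ([15]).** *If $s$ is binary and $x,y\in[0,1]^N$, then $d^2(x,y)\le d^2(x,s)+d^2(s,y)$.*

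*Proof.* No coordinate has opposite signs in $x-s$ and $y-s$, so $\langle x-s,y-s\rangle\ge0$. □

A *weight vector* $a$ assigns a number $a_t\ge 0$ to each $t\in D$. Let $|a|$ be its sum and $\mu(a)$ its weighted mean. We identify a set with its indicator vector and define
$$V(a)=\min_c\sum_t a_td^2(t,c),\qquad P(a,a')=\sum_{t,s}a_ta'_sd^2(t,s).$$
The function $V$ is monotone and homogeneous.

**Lemma 2.** *For nonzero weight vectors $a,a',\tau$ with $\tau\le a$ and $\tau\ne a$, and any point $c$,*

1. $\sum_ta_td^2(t,c)=V(a)+|a|\,d^2(\mu(a),c)$,
2. $P(a,a')=|a'|V(a)+|a|V(a')+|a||a'|\,d^2(\mu(a),\mu(a'))$,
3. $V(a)-V(a-\tau)=V(\tau)+\frac{|a||\tau|}{|a|-|\tau|}\,d^2(\mu(\tau),\mu(a))$.

*Proof.* The first identity follows by expanding the square. Applying it twice gives the second. Applying it to $\tau$ and $a-\tau$ with $c=\mu(a)$ gives the third. □

Given a possibly empty set $S$ of centroids, write $b_t=\min\{N,\min_{c\in S}d^2(t,c)\}$. Lemma 1 gives $b_t\le b_s+d^2(t,s)$, and hence
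$$|a'|\sum_ta_tb_t\le|a|\sum_sa'_sb_s+P(a,a').\tag{1}$$

## 3 Bound for Clustering

We now state the main theorem and reduce it to a rounding problem. The cost of a nonempty set $S$ of centroids is $C(S)=\sum_t\min_{c\in S}d^2(t,c)$. Let $\mathrm{opt}_k$ be the smallest cost of $k$ centroids.

A *fractional $k$-clustering* is a family of nonempty sets $T_i\subseteq D$ with rational weights $x_i>0$, such that $\sum_ix_i\le k$ and $\sum_{i:\,t\in T_i}x_i=1$ for every $t$. Its cost is $C_0=\sum_ix_iV(T_i)$.

**Theorem 1.** *Fix $\epsilon>0$. There is a randomised polynomial-time algorithm that, given binary data and $k\geq 1$, finds with probability at least $\frac12$ a set of at most $k$ centroids with cost at most $(1.95+\epsilon)\,\mathrm{opt}_k$.*

**Theorem 2.** *Fix $\epsilon>0$. There are an integer $\kappa=\kappa(\epsilon)\geq1$ and a randomised polynomial-time algorithm that, given a fractional $k$-clustering of binary data, finds at most $k+\kappa$ centroids with expected cost at most $(1.95+\epsilon)C_0+\epsilon$.*

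Theorem 2 is proved in Sections 4–6. To derive Theorem 1 we use two known results.

**Lemma 3 ([10]).** *Let $U$ be the set of means of all sequences of $\lceil1/\epsilon\rceil$ data points. Every nonempty $T\subseteq D$ has a $c\in U$ with $\sum_{t\in T}d^2(t,c)\le(1+\epsilon)V(T)$.*

**Lemma 4 ([2]).** *Fix $\epsilon,\alpha>0$. On Euclidean instances with $\mathrm{opt}_{j-1}>(1+\alpha)\,\mathrm{opt}_j$, a randomised polynomial-time algorithm finds, with constant probability, $j$ centroids with cost at most $(1+\epsilon)\,\mathrm{opt}_j$.*

*Proof of Theorem 1.* We may assume that $D$ has more than $k$ distinct points. Then $\mathrm{opt}_k\ge\frac12$, so an additive error $\epsilon$ is harmless. If $k\le\kappa$, we try all subsets of $U$ of size at most $k$. Assume that $k>\kappa$.

Solve the standard relaxation for $k-\kappa$ centroids in $U$. It minimises $\sum_{t,c} \xi_{tc}d^2(t,c)$ subject to $\sum_c\xi_{tc}=1$, $0\le \xi_{tc}\le \xi_c$ and $\sum_c\xi_c\le k-\kappa$. For each $c$, take the nonempty level sets $\{t:\xi_{tc}>s\}$ with $s\geq 0$, each weighted by the length of its range of $s$. This is a fractional $(k-\kappa)$-clustering, and by Lemma 3 its cost is at most $(1+\epsilon)\,\mathrm{opt}_{k-\kappa}$. If $\mathrm{opt}_{k-\kappa}\le(1+\epsilon)\,\mathrm{opt}_k$, Theorem 2 gives the required solution in expectation.

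Otherwise, let $j>k-\kappa$ be the smallest integer with $\mathrm{opt}_j\le(1+\epsilon)^{(k-j)/\kappa}\mathrm{opt}_k$. Then $j\le k$ and $\mathrm{opt}_{j-1}>(1+\epsilon)^{1/\kappa}\mathrm{opt}_j$, so Lemma 4 gives cost at most $(1+\epsilon)^2\mathrm{opt}_k$.

We run the first algorithm, and the second for every $j$ in $(k-\kappa,k]$, and keep the cheapest result. Repetition, Markov's inequality and a rescaling of $\epsilon$ complete the proof. □

## 4 Partial Solutions

This section defines the states and the moves of the search. Fix a fractional $k$-clustering, a number $0<\epsilon\le\frac1{10}$, and $L=\lceil160/\epsilon^2\rceil$.

A *state* consists of a list $S$ of centroids, a weight $m_t\in[0,1]$ for every point, and a set of *active* clusters. An active cluster $i$ has a *mass* $z_i>0$ and a weight vector $\ell_i$ of *debts*, supported on $T_i$. Let $a_i$ be the restriction of $m$ to $T_i$, and put
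$$y_i=z_i+|\ell_i|,\qquad u_i=\frac1{z_i}-1,\qquad r_i=\frac{|a_i|}{z_i}\ell_i,\qquad w_i=\tfrac32a_i+r_i,\qquad c_i=\mu(w_i).$$
We require that
$$|a_i|>0,\qquad y_i\le1,\qquad r_{i,t}\le1-m_t\quad(t\in T_i).\tag{2}$$
From now on, sums over clusters range over the active ones. Let
$$\rho_t=\sum_{i:\,t\in T_i}x_i,\qquad Y_t=\sum_{i:\,t\in T_i}x_iy_i,\qquad J(z)=\frac z4+\frac{z^2}5,$$
and define
$$B=\sum_t(1-Y_tm_t)b_t,\qquad \Psi_i=P(a_i,\ell_i)+z_iV(w_i)+J(z_i)V(a_i),$$
$$\Phi=B+(1+\epsilon)\sum_ix_i\Psi_i,\qquad Z=|S|+\sum_ix_iz_i.$$
Initially $S$ is empty, $m=1$, and all clusters are active with $z_i=1$ and $\ell_i=0$. Hence $\Phi=1.95(1+\epsilon)C_0$ and $Z\le k$.

Informally, the share $Y_tm_t$ of a point is still left to the fractional solution, and the rest is charged to its closest centroid. When some points of a cluster are served, the cluster loses mass, and its other points are routed through the served ones. Part of this is paid at once. The rest becomes a debt, which the cluster repays by serving those points again.

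**Responses.** Every move decreases $m$, and every active cluster *responds*. Drop the index of the cluster, and let $\tau\le a$ be the decrease within it. Write $p=|\tau|/|a|$ and $q=1-p$. If $p=0$, nothing changes. If $p=1$, the cluster is *closed*: it becomes inactive and its $z$ and $\Psi$ count as zero. Otherwise the new values are
$$a'=a-\tau,\qquad z'=z\big((1-\theta)q+\bar\sigma\big),\qquad \ell'=(1-\theta)\ell+\gamma z(1-\theta-\sigma)\frac{\tau}{|a|}.\tag{3}$$
Here $\theta$ and $\gamma$ are numbers and $\sigma$ is a vector, all given below. Vectors are multiplied pointwise, and $\bar\sigma=\langle\sigma,\tau\rangle/|a|$.

**Openings.** For an active cluster $h$, let
$$M_h=\sum_ix_iz_i\frac{\sum_{t\in T_h}a_{i,t}}{|a_i|},\qquad\varphi_h=\min\{1,L/M_h\},\qquad\nu_h=x_h/\varphi_h.$$
We call $\nu_h$ the *rate* of $h$. To *open* $h$, append $c_h$ to $S$ and subtract $\varphi_ha_h$ from $m$. A cluster responds with
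$$\gamma=\Big(1-\frac1{2zq}\Big)^+,\qquad\theta=\begin{cases}(2p-1)^+/8&\text{if }u\le2/5,\\0&\text{otherwise.}\end{cases}$$
Writing $\theta_h$ for this value of $\theta$, also when $p$ is 0 or 1, the vector $\sigma$ of the cluster is
$$\sigma_t=\sum_h\nu_h\theta_h\big(1-\varphi_h[t\in T_h]\big).$$
It is the same for all moves from the current state. The rate-weighted sum of $\tau_t$ over all openings is $\rho_ta_t$. Since $\theta\le p/8$, we get $0\le\sigma_t\le\frac18$. Section 7 shows why $\theta$ and $\sigma$ are needed.

**Ticks.** A *tick* of small length $\delta$ has two halves. First, subtract $\delta(1-\rho_t)m_t$ from each $m_t$, and let the clusters respond with $\theta=0$ and $\gamma=1$. Then multiply each $z_i$ and $\ell_i$ by $1-\delta u_i$.

**Lemma 5.** *Openings and sufficiently short ticks preserve (2). A response with $0<p<1$ satisfies*

1. $\frac78zp\le z-z'\le\frac98zp$,
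2. $w'\le w-(\frac32-\gamma)\tau$,
3. $y-y'=|g|$, *where* $g=\big(\theta y/p+(1-\gamma)z(1-\theta-\sigma)\big)\tau/|a|$.

*For an opening $|a'|\,g\le\tau/2$, and for a tick $g=0$.*

*Proof.* We have $z-z'=z(p+\theta q-\bar\sigma)$, and both $\theta q$ and $\bar\sigma$ lie in $[0,p/8]$. This gives the first claim. Next,
$$|a'|\ell'\le(1-\theta)qz(r+\gamma\tau)\le z'(r+\gamma\tau),$$
so $r'\le r+\gamma\tau$. This gives the second claim and the last condition of (2). The third claim is a direct computation from (3), and it shows that $y'\le1$. The second half of a tick decreases $y$ and leaves $r$ unchanged.

For an opening it remains to check that $q(\theta y/p+(1-\gamma)z)\le\frac12$. If $\theta=0$, this follows from the choice of $\gamma$. If $\theta>0$, then $q<p$, and the left side is at most $\theta+q\le\frac12$. □

## 5 Bound for the Moves

Here we prove that, on average, the moves do not increase $\Phi$. For a function $f$ of the state, let $\partial_hf$ be its change when $h$ is opened, and let $\dot f$ be its derivative along a tick at $\delta=0$. Define
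$$\mathcal Lf=\sum_h\nu_h\,\partial_hf+\dot f.$$
The *payment* of cluster $i$ is
$$\Pi_i=\sum_{t\in T_i}\big((1+\tfrac12\rho_t)m_t+r_{i,t}\big)d^2(t,c_i)+\frac{P(a_i,\ell_i)}{z_i}+\sum_h\nu_hP(a_i',g_i).\tag{4}$$
Here $a_i'$ and $g_i$ refer to the response of $i$ to $h$, and responses with $p\in\{0,1\}$ contribute zero. Let $\Pi=\sum_ix_i\Pi_i$. The first sum in (4) is at least $\frac23V(w_i)$, which is at least $V(a_i)$. Therefore
$$V(a_i)\le\Pi_i\qquad\text{and}\qquad\Psi_i\le2\Pi_i.\tag{5}$$

**Lemma 6.** *It holds that $\mathcal LB\le\Pi$. Moreover, $\sum_h\nu_h(\partial_h\Phi)^++\dot\Phi^+\le\Phi+5\Pi$.*

*Proof.* Open $h$, and let $\tau=\varphi_ha_h$. The new coefficient of the new distance $b'_t$ is
$$(1-Y_tm_t+Y_t\tau_t)+m'_t(Y_t-Y'_t).$$
We have $b_t'\le d^2(t,s)+d^2(s,c_h)$ for every $s\in D$. By Lemma 5, the second summands therefore contribute at most
$$\sum_ix_iP(a'_i,g_i)+\tfrac12\sum_s\rho_s\tau_sd^2(s,c_h).$$
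For $t\in T_h$, the first summand is at least $\varphi_h(m_t+r_{h,t})$ by (2). On this part of it we use $b'_t\le d^2(t,c_h)$, and everywhere else $b_t'\le b_t$. We obtain
$$\partial_hB\le\sum_ix_iP(a'_i,g_i)+\varphi_h\sum_{t\in T_h}\Big[\big((1+\tfrac12\rho_t)m_t+r_{h,t}\big)d^2(t,c_h)-\big((1-Y_t)m_t+r_{h,t}\big)b_t\Big].\tag{6}$$

During a tick $\dot m_t=-(1-\rho_t)m_t$ and $-\dot y_i=u_iy_i=1-y_i+|\ell_i|/z_i$. Using (1),
$$\begin{aligned}\dot B&=\sum_t\rho_t(1-Y_t)m_tb_t+\sum_ix_i\frac{|\ell_i|}{z_i}\sum_ta_{i,t}b_t\\&\le\sum_t\rho_t(1-Y_t)m_tb_t+\sum_ix_i\Big(\sum_tr_{i,t}b_t+\frac{P(a_i,\ell_i)}{z_i}\Big).\end{aligned}\tag{7}$$
Multiply (6) by $\nu_h$, sum over $h$, and add (7). All terms with $b_t$ cancel, and what remains is $\Pi$.

The terms with $b_t$ are nonpositive in (6), and by (2) they add up to at most $B$ in (7). Hence the increases of $B$ total at most $B+\Pi$. By (3) and Lemma 5, a response increases $\Psi_i$ by at most $P(a_i,\tau)/|a_i|$, and the second half of a tick does not increase it. With the rates, these increases total at most $P(a_i,a_i)/|a_i|=2V(a_i)\le2\Pi_i$. This proves the second claim. □

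The next lemma is the core of the paper.

**Lemma 7.** *Every active cluster satisfies $\mathcal Lz_i\le-1$ and $\Pi_i+\mathcal L\Psi_i\le0$.*

*Proof.* Drop the index $i$. By homogeneity we may scale $a$, $\tau$ and $r$ so that $|a|=1$. Regard the first half of a tick as a response with rate $1/\delta$. Let $\sum^*$ denote the rate-weighted sum over all responses with $p>0$, in the limit $\delta\to0$. Then
$$\textstyle\sum^*\tau=a,\qquad\sum^*p=1,\qquad\sum^*\bar\sigma=\langle\sigma,a\rangle=\sum^*\theta q.\tag{8}$$
When $p=1$ we still define $z'$ by (3), with $\gamma=0$. This only overestimates the new mass and the new $\Psi$. By (8), $\sum^*(z-z')=z$. The second half of the tick decreases $z$ at speed $1-z$, which proves the first claim.

Let $X=V(a)$. For a response, let
$$R=V(a'),\qquad G=V(\tau),\qquad v=\mu(\tau)-\mu(a),\qquad H=p\|v\|^2/q,$$
with $H=0$ if $p=1$. Lemma 2 gives
$$X=R+G+H,\qquad P(a',\tau)=pR+qG+H,$$
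$$\sum_t\tau_td^2(t,\mu(a))=G+qH,\qquad\sum_ta'_td^2(t,\mu(a))=R+pH.$$
Together with (8) and the definition of $\sigma$, this yields
$$\textstyle\sum^*pv=0,\qquad\sum^*(pX-G-qH)=0,\qquad\sum^*\sum_t\sigma_t\tau_td^2(t,\mu(a))=\sum^*\theta(R+pH).\tag{9}$$
We treat the three terms of $\Psi$ in turn.

*The debts.* A response contributes $P(a',g+\ell')-P(a,\ell)$ to $\Pi_i+\mathcal L\Psi_i$. This equals
$$-P(\tau,\ell)+zP(a',\tau)+\theta\big[(y/p-z)P(a',\tau)-P(a',\ell)\big]-zP(a',\sigma\tau).$$
The first terms sum to $-P(a,\ell)$. The second half of the tick contributes $-uP(a,\ell)$. Together they cancel the middle term of (4). Since $P(a',\ell)\ge|\ell|R$ and $|\ell|\le zu$, the bracket is at most
$$z\Big[\frac qpP(a',\tau)+\frac up(qG+H)\Big].$$
Finally, $P(\tau,\sigma\tau)\le\frac18P(\tau,\tau)=pG/4$, and so
$$P(a',\sigma\tau)\ge\bar\sigma X+\sum_t\sigma_t\tau_td^2(t,\mu(a))-pG/4.$$

*The term $zV(w)$.* Put
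$$W=\tfrac32+u,\qquad\Delta=\min\Big\{\frac32,\ \frac12+\frac{1+u}{2q}\Big\},\qquad\Delta_0=\min\Big\{\frac32,\ 1+\frac u2\Big\}.$$
Note that $|w|\le W$, and that $\Delta=\frac32-\gamma$ for an opening. By Lemma 5, an opening changes $zV(w)$ by at most
$$(z'-z)V(w)-z'\big[V(w)-V(w-\Delta\tau)\big].$$
The same holds for the tick with $\frac12$ in place of $\Delta$. The terms $(z'-z)V(w)$ sum to $-zV(w)$, and the second half of the tick contributes $-(1-z)V(w)$. The first sum in (4) is
$$V(w)-\tfrac12\sum_t(1-\rho_t)a_td^2(t,c).$$
Thus all multiples of $V(w)$ cancel.

Consider an opening with $p<1$, and let $\beta=(1-\theta)q/(1/\Delta-p/W)$. By Lemma 2 and $z'\ge z(1-\theta)q$, the remaining saving, divided by $z$, is at least
$$(1-\theta)q\Delta G+\beta p\,d^2(\mu(\tau),c).\tag{10}$$
To the tick we also credit the subtracted part of the first sum in (4). Up to $O(\delta^2)$, its saving divided by $z$ is then $(\frac12+\frac1{2z})\big(G+p\,d^2(\mu(\tau),c)\big)$. We have $\frac12+\frac1{2z}\ge\Delta_0$, and both $\Delta$ and $\beta$ tend to $\Delta_0$. Hence (10) is valid for the tick as well.

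Let $v_0=\mu(a)-c$. Since $\beta\|v+v_0\|^2\ge2\langle v+v_0,v\rangle-\|v\|^2/\beta$, expression (10) is at least
$$(1-\theta)q\Delta G+2qH-\frac{1/\Delta-p/W}{1-\theta}H+2p\langle v,v_0\rangle.$$
For $p=1$ this is zero, which is also a valid lower bound on the saving. The last terms sum to zero by (9).

*The term $J(z)V(a)$.* We have $J'<\frac23$ on $[0,1]$. Hence a response changes this term by at most
$$J(zq)R+\tfrac23z\bar\sigma X-J(z)X.$$
The second half of the tick contributes $-(1-z)J'(z)X$, which we distribute over the responses in proportion to $p$.

*Summing up.* Using (8) and (9), we have shown that $\Pi_i+\mathcal L\Psi_i\le z\sum^*F$, where
$$\begin{aligned}F={}&pR+qG+H+\Big(\frac q4+\frac{zq^2}5\Big)R-\Big(\frac14+\frac z5+\frac{pu}4+\frac{2p(1-z)}5\Big)X\\&-(1-\theta)q\Delta G-2qH+\frac{1/\Delta-p/W}{1-\theta}H+\frac{pG}4\\&+\theta\Big[\frac qp(pR+qG+H)+\frac up(qG+H)-R-pH-\frac{qX}3\Big].\end{aligned}$$
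By (9) we may subtract $(\frac54+\frac z5-\frac1{\Delta_0})(pX-G-qH)$ from $F$ without changing the sum. Substitute $X=R+G+H$ and put $\omega=\frac1{\Delta_0}-\frac9{10}-\frac u4$. The result is $F_RR+F_GG+F_HH$, where
$$\begin{aligned}F_R&=p\Big(\omega-\frac{zq}5-\theta\Big)-\frac{\theta q}3,\\F_G&=q\Big(2-\frac1{\Delta_0}-\Delta\Big)-p\Big(\frac25-\frac z5+\frac u4\Big)+\theta q\Big(\Delta+\frac{q+u}p-\frac13\Big),\\F_H&=p\omega-\frac q{\Delta_0}+\frac{1/\Delta-p/W}{1-\theta}+\theta\Big(\frac{q+u}p-p-\frac q3\Big).\end{aligned}$$
It suffices to show that these three numbers are nonpositive.

*The coefficient $F_R$.* We have $\omega\le\frac1{10}-\frac u4$, which is negative if $u>\frac25$. If $u\le\frac25$, then $\omega\le\frac z{10}\le\frac{zq}5+\theta$.

*The coefficient $F_G$.* The first term is nonpositive, because $2-1/\Delta_0\le\Delta_0\le\Delta$. The second is at most $-p/5$. If $\theta>0$, then $p>\frac12$, $u\le\frac25$ and $\theta q\le\frac1{64}$. The third term is then at most $3.3/64<p/5$.

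*The coefficient $F_H$.* Write $F_H=pE_1-E_2+\theta E_3$, where
$$E_1=\omega+\frac{4u}{9+6u},\qquad E_2=\frac q{\Delta_0}+\frac{2p}3-\frac1\Delta,\qquad E_3=\frac{1/\Delta-p/W}{1-\theta}+\frac{q+u}p-p-\frac q3.$$
If $u\ge1$, then $\theta=0$ and $E_2=0$. Moreover, $\frac{4u}{9+6u}\le\frac29+\frac u6$ gives $E_1\le\frac29-\frac7{30}<0$.

Assume that $u<1$. Then $1/\Delta_0=1-\frac u{2+u}$, and so $E_1\le\frac1{10}-\frac u4$. Let $\psi=\frac2{2+u}-\frac23$. This number is positive and at least $\frac8{25}-\frac{2u}5$. We have
$$E_2=\min\Big\{q\psi,\ p\Big(\frac23-\frac{2q}{(2+u)(q+1+u)}\Big)\Big\}\ge\min\Big\{q\psi,\frac p6\Big\}.$$
If $u>\frac25$, then $\theta=0$ and $E_1<0\le E_2$. If $u\le\frac25$ and $p\le\frac12$, then $\theta=0$ and $E_2\ge\frac4{25}p\ge pE_1$.

The remaining case is $u\le\frac25$ and $s=2p-1>0$. Now $\theta=s/8$, $\Delta=\frac32$ and $E_2=q\psi$. We use
$$\frac1{1-\theta}\le\frac87,\qquad\frac23-\frac pW\le\frac{2q}3+\frac{4pu}9,\qquad\frac sp=\frac{2s}{1+s}\le\frac{2+8s}9$$
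to obtain
$$F_H\le p\Big(\frac1{10}-\frac u4\Big)-q\Big(\frac8{25}-\frac{2u}5\Big)+\frac18\Big[\frac{(q+u)(2+8s)}9+s\Big(\frac{3q}7-p+\frac{32pu}{63}\Big)\Big].$$
The right side is affine in $u$. Substitute $p=\frac{1+s}2$ and $q=\frac{1-s}2$. At $u=0$ and $u=\frac25$ it is at most
$$-0.096+0.216s-0.144s^2\qquad\text{and}\qquad-0.055+0.144s-0.132s^2,$$
respectively. Both quadratics have negative discriminants, so they are negative. □

Combining Lemmas 6 and 7 gives
$$\mathcal L\Phi\le-\epsilon\Pi,\qquad\mathcal LZ\le\sum_h(\nu_h-x_h).\tag{11}$$

## 6 The Search

In this section we prove Theorem 2. The search stops at a state in which the active clusters cost very little. The following lemma completes such a state. Its proof combines the greedy algorithm of [11] with the rounding of [12]. We write $d^2(t,O)=\min_{o\in O}d^2(t,o)$.

**Lemma 8.** *From any state we can compute, in randomised polynomial time, a set $O$ of at most $k'=\lceil Z\rceil-|S|$ data points such that*
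$$\mathbb E\sum_t\min\{b_t,d^2(t,O)\}\le B+8\sum_ix_i\Psi_i+\epsilon.$$

*Proof.* Recall that $d^2$ is a metric on $D$. Fix a price $\lambda>0$. Start with $O=\emptyset$, raise a parameter $\alpha$ from 0 to $N$, and let
$$\beta_t=\min\{\alpha,b_t,2d^2(t,O)\}.$$
Whenever $\sum_t(\beta_t-2d^2(t,o))^+$ reaches $\lambda$ for some $o\in D$, add $o$ to $O$. This lowers $\sum_t\beta_t$ by exactly $\lambda$.

Each $\beta_t$ equals $\alpha$ up to some time $\alpha_t\le b_t$ and never grows after it. Hence, writing $C'(O)=\sum_t\min\{b_t,2d^2(t,O)\}$, we end with
$$C'(O)+\lambda|O|=\sum_t\alpha_t.$$

Let $a\le1$ be a nonzero weight vector. Since $P(a,a)=2|a|V(a)$, some $o\in D$ has $\sum_sa_sd^2(s,o)\le2V(a)$. Thus $\sum_sa_s\beta_s\le\lambda+4V(a)$ at all times. We also have $\beta_t\le\beta_s+2d^2(t,s)$. Letting $\alpha$ approach $\alpha_t$ gives
$$|a|\alpha_t\le\lambda+4V(a)+2\sum_sa_sd^2(t,s),$$
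and therefore $\sum_ta_t\alpha_t\le\lambda+8V(a)$.

Apply this to each vector $a_i+r_i$ with weight $x_iz_i$, and use $\alpha_t\le b_t$ for the remaining share of each point. We get
$$C'(O)+\lambda|O|\le\sum_t\Big(1-\sum_ix_iz_i(a_{i,t}+r_{i,t})\Big)b_t+\lambda k'+8\sum_ix_iz_iV(w_i).$$
By (1), the first sum is at most $B+\sum_ix_iP(a_i,\ell_i)$. So the right side is at most $A+\lambda k'$, where $A=B+8\sum_ix_i\Psi_i$.

Note that $k'\le n$. If $\lambda=\epsilon/n$ gives $|O|\le k'$, we are done. A price above $nN$ gives $O=\emptyset$. So otherwise bisection finds two prices, at most $\epsilon/n$ apart, whose sets satisfy $|O_1|\le k'<|O_2|$. Choose $\pi$ with $\pi|O_1|+(1-\pi)|O_2|=k'$. Then
$$\pi C'(O_1)+(1-\pi)C'(O_2)\le A+\epsilon.$$

For each point of $O_1$ take a closest point of $O_2$, and extend these to a set $O_3\subseteq O_2$ of size $|O_1|$. Select $O_1$ with probability $\pi$, and $O_3$ otherwise. Independently add $k'-|O_1|$ uniformly random points of $O_2\setminus O_3$. Each point of $O_1$ is selected with probability at least $\pi$, and each point of $O_2$ with probability at least $1-\pi$.

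Fix $t$ and let $d_j=d^2(t,O_j)$. If the closest point of $O_2$ lies in $O_3$, the expected squared distance of $t$ is at most $\pi d_1+(1-\pi)d_2$. Otherwise it is at most
$$(1-\pi)d_2+\pi^2d_1+\pi(1-\pi)(2d_1+d_2).$$
Both are at most $2\pi d_1+2(1-\pi)d_2$. Together with the selection probabilities, this bounds the expected term of $t$ by $\pi\min\{b_t,2d_1\}+(1-\pi)\min\{b_t,2d_2\}$. Summing over $t$ proves the lemma. □

*Proof of Theorem 2.* The search minimises
$$\Theta=\Phi+\epsilon(C_0+1)\exp\big((Z-k)/L^2\big).$$
It uses three parameters $\xi_0$, $\delta$ and $\xi$. They are chosen in this order, and each is inverse polynomial in $n$ and $N$. Starting from the initial state, we make any opening, or tick of length $\delta$, that lowers $\Theta$ by at least $\xi$. After each move we close all clusters with $z_i<\xi_0$ or $|a_i|<\xi_0$. We stop when no move qualifies.

Such a closing increases $\Theta$ by at most $x_iy_i|a_i|N$. Since $y_i|a_i|=z_i(|a_i|+|r_i|)\le nz_i$ and $y_i\le1$, this is at most $x_inN\xi_0$. We choose $\xi_0$ so that these increases total at most $\epsilon$. Hence we always have
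$$\Theta\le1.95(1+\epsilon)C_0+\epsilon(C_0+2)\le3(C_0+1).\tag{12}$$
It follows that $Z\le k+L^2\ln(3/\epsilon)$. As $C_0\le nN$, the number of moves is polynomial.

On the states that occur, the first and second derivatives of $\Theta$ are polynomially bounded. So after each move we may round $m$, $z_i$, $\ell_i$ and the new centroid down to $O(\log nN)$ bits, decreasing $\ell_i$ further to keep (2), at a loss below $\xi/2$. The search thus runs in polynomial time.

Also $\sum_h\nu_h\le n(n+1)$. We can therefore choose $\delta$ and $\xi$ so that the final state satisfies
$$\partial_h\Theta\ge-\xi,\qquad\dot\Theta\ge-\eta/2,\qquad\xi\sum_h\nu_h\le\eta/2,$$
where $\eta=\epsilon^2/4$.

Consider the final state, and let $\lambda>0$ be the derivative of the exponential term with respect to $Z$. By Lemma 5, opening $h$ removes between $\frac78$ and $\frac98$ times $\min\{M_h,L\}$ units from $\sum_i x_iz_i$. Hence $|\partial_hZ|\le2L$, and $\partial_hZ\le-L/2$ whenever $\varphi_h<1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
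$$-\xi\le\partial_h\Phi+\lambda\,\partial_hZ+\frac{2\lambda}L|\partial_hZ|,\qquad-\frac\eta2\le\dot\Phi+\lambda\dot Z.\tag{13}$$

Note that $\dot Z\le0$, and let
$$Z^-=\sum_h\nu_h(-\partial_hZ)^+-\dot Z$$
be the total rate at which $Z$ decreases. If $\partial_hZ<0$, then (13) gives $\lambda|\partial_hZ|\le2(\partial_h\Phi+\xi)$. Treating the tick in the same way, Lemma 6 implies
$$\lambda Z^-\le2(\Phi+5\Pi+\eta).$$
Only clusters with $\varphi_h<1$ have $\nu_h\ne x_h$, so (11) gives $\mathcal LZ\le2Z^-/L$. Consequently,
$$\sum_h\nu_h|\partial_hZ|\le\mathcal LZ+2Z^-\le3Z^-.$$
Summing (13) with the rates and using (11) yields
$$-\eta\le-\epsilon\Pi+\frac8L\lambda Z^-\le-\epsilon\Pi+\frac{16}L(\Phi+5\Pi+\eta).$$
By the choice of $L$ and $\eta$, this implies $\Pi\le\epsilon(\Phi+1)$.

Now apply Lemma 8 and return $S\cup O$, or any single data point if this set is empty. There are at most $k+\lceil L^2\ln(3/\epsilon)\rceil$ centroids. By (5), their expected cost is at most
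$$\Phi+16\Pi+\epsilon\le(1+16\epsilon)\Phi+17\epsilon.$$
Since $\Phi\le\Theta$, the theorem follows from (12) after rescaling $\epsilon$. □

## 7 An example

We close with an example showing that the corrections $\theta$ and $\sigma$ are what takes our analysis below 2. It is not a lower bound for the algorithm, and we do not expect 1.95 to be sharp.

Let $D$ consist of two groups of identical points. Take each group as a cluster with weight $1-x$, and their union $T$ with weight $x$. Consider the initial state, let $x\to0$, and let the share of the smaller group tend to zero. Write $X=V(T)$, and allow any function $J$, so that $T$ has $\Psi=\alpha X$ with $\alpha=\frac32+J(1)$.

Suppose that we set $\theta=0$ and $\sigma=0$. The first sum in (4) is $\frac32X$, and each group is opened at rate 1. Opening the large group costs a payment of $X$ and leaves $\Psi=0$. Opening the small group costs a payment of $X/2$ and leaves $\Psi=X$. In the limit, the cluster $T$ therefore has
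$$\Pi_T+\mathcal L\Psi_T=(4-2\alpha)X,$$
and Lemma 7 would fail for every $\alpha<2$. With the corrections, $T$ gives up extra mass when the large group is served. It uses this mass to route less weight through the distant small group.
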